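# FROM LINEAR OPTIMIZATION TO SAMPLING: A SUPERLINEAR ORACLE LOWER BOUND FOR BLACK-BOX NORM-BALL PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MUON and related optimizers access a norm through one operation: linear optimization over its unit ball. We ask how many such operations are needed to sample from the ball. We construct polyhedral norms on $\mathbb R^d$ for which every randomized algorithm using an exact, vertex-returning linear optimization oracle needs $\Omega(d^{3/2}/\log d)$ expected calls to produce one sample within total variation distance $1/4$ of uniform. The bound holds even with a constant-factor warm start and with the norm and covariance known up to constants. On the same family, $d/4$ subgradients of the norm suffice for exact sampling. The bound extends to Moreau–Yosida priors with polynomially small smoothing parameter. It concerns norms accessed as black boxes, rather than the explicitly known spectral norm.

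## 1 INTRODUCTION

The MUON update replaces a gradient matrix by its polar factor (Jordan et al., 2024). This factor maximizes a linear function over the spectral-norm ball. Changing the ball gives other optimizers with a common analysis, which uses the norm through linear optimization (Pethick et al., 2025). In Bayesian learning, the same ball defines a prior. Can the operation that makes optimization cheap also make sampling cheap?

Anonymous (2027) observes that inserting the MUON direction into Langevin dynamics changes the target, and proposes two alternatives. PMLD encodes the ball in a Moreau–Yosida prior, whose gradient requires a projection. APMLD uses MUON only for initialization. In both, the sampling phase no longer uses the optimizer's basic operation. This leaves open whether a general sampler could use that operation at a cost comparable to optimization.

There is a natural benchmark. Cutting-plane methods implement approximate membership and separation with $\widetilde O(d)$ linear optimizations. Every point of the ball is also a convex combination of $d+1$ extreme points. One might therefore expect nearly linearly many calls to suffice once the ball is rounded and a warm start is available.

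We show that they do not. Table 1 places the result alongside related oracle bounds.

**Table 1:** Oracle calls for problems on a unit ball in $\mathbb R^d$. LO denotes linear optimization, and $\widetilde O$ hides logarithms of dimension, accuracy and aspect ratio.

| Problem | Oracle | Calls |
|---|---|---|
| Minimize a convex function, $L$-smooth in the norm (Jaggi, 2013) | LO | $O(L/\varepsilon)$ |
| Approximate membership or separation (Lee et al., 2018) | LO | $\widetilde O(d)$ |
| Sample an isotropic ball from a warm start, through membership (Section 2) | LO | $\widetilde O(d^3)$ |
| Sample exactly on our family (Proposition 4.1) | norm subgradient | at most $d/4$ |
| Sample on our family from a warm start (Theorem 4.1) | LO | $\Omega(d^{3/2}/\log d)$ |

The paper makes three contributions.

- **A superlinear lower bound.** In the worst case over norms, one approximately uniform sample costs $\Omega(d^{3/2}/\log d)$ calls to a vertex-returning oracle. A warm start and constant-factor knowledge of the covariance do not remove this cost (Theorem 4.1).
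- **A separation between dual oracles.** Linear optimization returns a subgradient of the dual norm. On our family, subgradients of the norm itself are more efficient for sampling by a factor $\Omega(\sqrt d/\log d)$ (Proposition 4.1).
- **A way to make constraints expensive to discover.** The target depends on a small imbalance among $\Theta(d)$ hidden signs. Each sign belongs to a constraint that the oracle reaches only after the algorithm has learned to avoid about $\sqrt d$ decoys (Propositions 4.2 and 4.3).

## 2 RELATED WORK

**MUON and linear optimization.** Bernstein & Newhouse (2024) and Pethick et al. (2025) interpret matrix optimizers through norms and linear optimization oracles. Chen et al. (2025) connect MUON with weight decay to spectral constraints. Anonymous (2027) and Makras & Sabanis (2026) develop samplers motivated by this geometry. Their methods use the explicit spectral structure. We study what the oracle alone provides.

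**Oracles for convex bodies.** Membership, separation and optimization are polynomially equivalent (Grötschel et al., 1988). Lee et al. (2018) give quantitative reductions, including approximate membership from $\widetilde O(d)$ optimization calls. An isotropic body can be sampled from a warm start with $\widetilde O(d^2)$ membership queries (Kannan et al., 1997; Klartag, 2023). Combining these gives the cubic bound in Table 1. Proximal samplers instead assume projections (Brosse et al., 2017) or a restricted Gaussian oracle (Liu & Chewi, 2026).

**Sampling lower bounds.** The closest result is the nearly quadratic membership lower bound of Vempala (2026). That bound applies to linear optimization as well as sampling, so it does not yield a superlinear bound when optimization costs one call. For gradient oracles, the Gaussian bounds of Chewi et al. (2024) are at most linear in $d$. The bounds at fixed condition number of Zhou & Suzuki (2026) and Zou & Wang (2026) are subpolynomial. We know of no earlier superlinear lower bound for sampling with a linear optimization oracle.

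Our proof uses four classical tools: downward closures of polytopes (Fulkerson, 1972), the count of basic variables behind the Shapley–Folkman lemma (Starr, 1969), a union bound over short descriptions (Littlestone & Warmuth, 1986), and the sample complexity of testing a coin's bias.

## 3 BACKGROUND AND PROBLEM SETUP

**Notation.** Matrix parameters are identified with vectors in $\mathbb R^d$. For a convex body $\mathcal B$, let $\pi_{\mathcal B}$ be its uniform law. A body is *unconditional* if it is invariant under coordinate sign changes; it is then the unit ball of a norm. A law $\rho_0$ is *$M$-warm* for $\pi$ if $\rho_0\le M\pi$. We write $\Delta_m$ for the probability simplex in $\mathbb R^m$, $B_1^m$ for the unit $\ell_1$ ball, and $u(N)=\sum_{i\in N}u_i$. The letters $c,C$ denote positive absolute constants.

**The oracle.** A call with direction $g\in\mathbb R^d$ returns

$$\mathrm{LO}_{\mathcal B}(g)\in\arg\max_{p\in\mathcal B}\langle g,p\rangle .$$

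For the spectral ball, the polar factor of $g$ is such a maximizer. Our balls are polytopes, and the oracle returns the lexicographically largest maximizer, which is a vertex. The lower bound therefore also covers algorithms required to work with every valid oracle.

**Algorithms.** An algorithm may be randomized and adaptive, use exact real numbers, and perform unlimited computation. It knows the family containing $\mathcal B$. It may also receive one draw from an otherwise unspecified warm law. We count only oracle calls.

## 4 MAIN RESULTS

We first state the lower bound and its consequences. We then construct the hard norms and give the two propositions behind the proof.

### 4.1 THE COST OF ONE SAMPLE

Set $k=\lfloor d/4\rfloor$ and $m=d-3k$. The reference ball is

$$\mathcal B_0=[-1,1]^{3k}\times B_1^m .$$

**Theorem 4.1** (Sampling from linear optimization). *There are absolute constants $c,C,M_0>0$ such that, whenever $C/d\le\delta\le1/2$, there is a finite family $\mathcal F$ of unconditional polytopes in $\mathbb R^d$ with the following properties.*

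*(i) Every $\mathcal B\in\mathcal F$ satisfies*

$$\mathcal B_0\subseteq\mathcal B\subseteq(1+\delta)\mathcal B_0,\qquad C^{-1}\operatorname{Cov}(\pi_{\mathcal B_0})\preceq\operatorname{Cov}(\pi_{\mathcal B})\preceq C\operatorname{Cov}(\pi_{\mathcal B_0}).$$

*(ii) Suppose that, for every $\mathcal B\in\mathcal F$ and every $M_0$-warm initial law, an algorithm makes at most $Q$ expected calls to $\mathrm{LO}_{\mathcal B}$ and has output law within total variation distance $1/4$ of $\pi_{\mathcal B}$. Then*

$$Q\ \ge\ c\,\frac{\sqrt\delta\,d^{3/2}}{\log d}.$$

Taking $\delta=1/2$ gives the bound in the abstract. At the other endpoint, $\delta=C/d$, the theorem is sharp up to logarithms: rejection sampling from $(1+\delta)\mathcal B_0$ needs $O(1)$ approximate membership tests. We do not prove a matching upper bound for constant $\delta$.

The difficulty depends on which oracle is available.

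**Proposition 4.1** (The dual oracle). *Every $\mathcal B\in\mathcal F$ is determined by the subgradients of its norm at $k\le d/4$ fixed points. These calls therefore suffice to sample exactly from $\pi_{\mathcal B}$.*

The theorem also applies to the black-box version of the soft prior used by PMLD. Define

$$\pi_{\mathcal B,h,\gamma}(p)\propto\exp\left(-\frac{\|p\|_2^2}{2h}-\frac{\operatorname{dist}(p,\mathcal B)^2}{2\gamma}\right),$$

where $\gamma=0$ means restriction to $\mathcal B$.

**Corollary 4.1** (Moreau priors and restricted Gaussians). *For $d^2\le h\le\infty$ and $0\le\gamma\le d^{-4}$, Theorem 4.1(ii) holds for the targets $\pi_{\mathcal B,h,\gamma}$, with accuracy $1/5$ and warmness $2M_0$.*

### 4.2 THE HARD NORMS

Put

$$s=\lfloor\sqrt{\delta k/40}\rfloor,\qquad \eta=s/k,\qquad A=40s .$$

These choices give

$$\eta A\le\delta,\qquad sA\le m/2,\qquad k\eta^2\le1/80. \tag{1}$$

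Increasing $C$ in Theorem 4.1 makes $s$ as large as needed. Throughout, $o(1)$ tends to zero as $s\to\infty$, uniformly over admissible $d$ and $\delta$. Fix $\theta_1,\dots,\theta_k\in(1,1+1/s)$ such that $1,\theta_1,\dots,\theta_k$ are linearly independent over $\mathbb Q$.

**Hidden data.** Let $\Lambda\ge2$ be an absolute constant chosen in Appendix A, and assume $s\ge2\Lambda$. Draw a uniform sign $\sigma$. Given $\sigma$, draw independent signs $\xi_1,\dots,\xi_k$ with mean $\sigma\Lambda/s$. Independently, draw sets $N_1,\dots,N_k\subseteq[m]$ by including each element independently with probability $1/A$.

**Atoms and walls.** Let

$$\mathcal V=\{v\in\Delta_m:\ mv\in\mathbb Z^m,\ \|v\|_2\le3/\sqrt m\}.$$

We use three kinds of *atoms* $(w,u)\in\mathbb R^k\times\Delta_m$:

- *base atoms* $(0,e_i)$, for $i\in[m]$;
- *spread atoms* $(\tfrac A2e_j,v)$ of index $j$, for $j\in[k]$ and $v\in\mathcal V$;
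- *decoys* $(Ae_j,e_i)$, for $j\in[k]$ and $i\in N_j$.

Let $\mathcal P$ consist of the triples $(t,w,u)$ such that $t\in[-1,1]$, the pair $(w,u)$ is a convex combination of atoms, and

$$w_j\le\theta_j+\xi_jt+A\,u(N_j),\qquad j\in[k]. \tag{2}$$

We call the $j$th inequality *wall $j$*. Write points of $\mathbb R^d$ as $(x,y^+,y^-,z)\in(\mathbb R^k)^3\times\mathbb R^m$. The ball $\mathcal B$ consists of the points for which some $(t,w,u)\in\mathcal P$ satisfies

$$|x_j|\le1+\eta w_j,\qquad \|y^\pm\|_\infty\le1+\eta(1\pm t),\qquad |z_i|\le u_i \tag{3}$$

for all $i,j$. This is an unconditional polytope. Since $(0,0,u)\in\mathcal P$ for every $u\in\Delta_m$, and $w_j\le A$ on $\mathcal P$, we have $\mathcal B_0\subseteq\mathcal B\subseteq(1+\delta)\mathcal B_0$.

Increasing $t$ moves some walls outward and others inward. The first-order effect on log-volume is approximately $\eta t\sum_j\xi_j$, whose mean is $\sigma\Lambda t$. A sample should therefore reveal $\sigma$. Define the guess $\widehat\sigma(p)$ to be $+1$ if $\|y^+\|_\infty>\|y^-\|_\infty$, and $-1$ otherwise.

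**Proposition 4.2** (A sample reveals the hidden bias). *There is a randomized initialization procedure that reads $(\xi_j,N_j)$ only for $j$ in a random set $J_0$. This set is independent of the hidden data, and $\mathbb P(|J_0|>5s)=o(1)$. For suitable absolute constants $\Lambda,M_0$ and large $s$, the hidden data satisfy all of the following with probability at least $0.97$:*

*(a) $\pi_{\mathcal B}(\widehat\sigma=\sigma)\ge0.99$.*

*(b) The initialization law is within total variation distance $0.02$ of an $M_0$-warm law.*

*(c) The covariance bounds in Theorem 4.1(i) hold.*

*(d) $\big|A|N_j|/m-1\big|\le0.1$ for every $j$.*

Call such data *regular*. The family $\mathcal F$ consists of the balls arising from regular data.

### 4.3 THE COST OF REACHING A WALL

Testing the bias requires reading $\Omega(s^2)$ signs. We now simulate the oracle while reading few of them.

We may assume that each query has no zero coordinate and has a unique maximizer in every possible ball. Indeed, there are finitely many balls. For small $\epsilon>0$, the direction $g+(\epsilon,\epsilon^2,\dots,\epsilon^d)$ exposes the lexicographic answer to $g$ in all of them.

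For such a query $g=(g^x,g^+,g^-,g^z)$, set

$$\alpha=\eta(\|g^+\|_1-\|g^-\|_1),\qquad \lambda_j=\eta|g^x_j|>0,\qquad b_i=|g^z_i|.$$

Answering it amounts to maximizing $\alpha t+\langle\lambda,w\rangle+\langle b,u\rangle$ over $\mathcal P$. The answer is the corner of (3) with the signs of $g$.

For $J\subseteq[k]$, let $\mathrm{LP}(J)$ be the relaxation that keeps only the walls in $J$. Its nonnegative variables are atom weights $\mu_a$, two variables $t_\pm$, and slacks $r_j$. With $(w,u)=\sum_a\mu_a a$ and $t=t_+-t_-$, its constraints are

$$\sum_a\mu_a=1,\qquad t_++t_-=1,\qquad w_j-Au(N_j)-\xi_jt+r_j=\theta_j\quad(j\in J). \tag{4}$$

It is feasible and bounded. Order basic solutions by their supports, using a fixed order independent of the hidden data.

**Algorithm 1** Simulation of one oracle call

**Require:** A query $g$ and the set $J$ of opened walls, retained between calls.

1. Compute the first optimal basic solution of $\mathrm{LP}(J)$.
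2. If it uses a spread atom of index $j\notin J$, *open* wall $j$: add $j$ to $J$ and return to step 1.
3. Otherwise, return the corner of (3) with the signs of $g$.

**Proposition 4.3** (Few walls are opened). *Algorithm 1 answers each call correctly and reads $\xi_j$ only for opened walls. Initialize $J=J_0$, and run any algorithm making at most $T$ calls from the initialization of Proposition 4.2. For every integer $R\ge1$,*

$$\mathbb P(\text{at least }R\text{ further walls are opened})\le(km+1)^{T+R}\exp\left(-\frac{Rm}{36A}\right).$$

Thus opening a wall costs about $m/(s\log d)$ calls. Multiplying by the $\Omega(s^2)$ signs needed for testing gives $sm/\log d$, the bound in Theorem 4.1.

## 5 CONCLUSION

Linear optimization over a norm ball supports dimension-free smooth optimization and nearly linear-cost membership testing. Sampling through the same oracle can require $\Omega(d^{3/2}/\log d)$ calls, even after rounding and warm initialization. A general conversion of MUON-type optimizers into samplers for norm-ball priors must therefore pay this cost or use more information about the norm. The spectral norm supplies such information through the SVD, and our theorem does not limit methods that exploit it. Whether $\widetilde O(d^{3/2})$ calls suffice for every rounded ball remains open.

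## REFERENCES

Anonymous. From optimization to sampling: Muon-inspired Langevin dynamics for Bayesian learning. Submission to ICLR, 2027.

J. Bernstein and L. Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.

N. Brosse, A. Durmus, É. Moulines, and M. Pereyra. Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. *COLT*, 2017.

L. Chen, J. Li, and Q. Liu. Muon optimizes under spectral norm constraints. arXiv:2506.15054, 2025.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *Journal of the ACM*, 71(4), 2024.

D. R. Fulkerson. Anti-blocking polyhedra. *Journal of Combinatorial Theory, Series B*, 12, 1972.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

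K. Jordan, Y. Jin, V. Boza, J. You, F. Cesista, L. Newhouse, and J. Bernstein. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

R. Kannan, L. Lovász, and M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures & Algorithms*, 11, 1997.

B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

Y. T. Lee, A. Sidford, and S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

L. Liu and S. Chewi. A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461, 2026.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

N. Makras and S. Sabanis. Muon meets tamed Langevin: Momentum preconditioning beyond convex and gradient-Lipschitz potentials. arXiv:2610.02158, 2026.

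T. Pethick, W. Xie, K. Antonakopoulos, Z. Zhu, A. Silveti-Falls, and V. Cevher. Training deep learning models with norm-constrained LMOs. *ICML*, 2025.

R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37, 1969.

S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.

H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

Z. Zou and M. Wang. The serial sampling exponent under functional inequalities. arXiv:2612.37448, 2026.

## APPENDIX

Appendix A proves Proposition 4.2 by comparing volumes. Appendix B analyzes the oracle simulation and proves Proposition 4.3. Appendix C combines them to prove Theorem 4.1. Appendix D proves Proposition 4.1 and Corollary 4.1.

## A PROOF OF PROPOSITION 4.2

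Define a grid and a reference volume by

$$\mathcal T=\tfrac1s\mathbb Z\cap[-1,1],\qquad V=\operatorname{vol}(\mathcal B_0)(1+2\eta)^k(1+\eta)^{2k}.$$

Every point with an incorrect guess lies in $W=\{\|y^\sigma\|_\infty\le\|y^{-\sigma}\|_\infty\}$. The constants in the next two lemmas do not depend on $\Lambda$.

**Lemma A.1** (Upper volume bounds). *We have*

$$\mathbb E\operatorname{vol}(\mathcal B)\le CsVe^\Lambda,\qquad \mathbb E\operatorname{vol}(\mathcal B\cap W)\le CsV/\Lambda .$$

*Proof.* By symmetry, condition on $\sigma=+1$. For $\tau\in\mathcal T$, let $\mathcal B^\tau$ contain the points having a witness $(t,w,u)$ in (3) with $|t-\tau|\le1/s$. These sets cover $\mathcal B$.

Fix $z\in B_1^m$. Every witness satisfies $u(N_j)\le\sum_{i\in N_j}|z_i|+1-\|z\|_1$. Hence, on $\mathcal B^\tau$,

$$|x_j|\le1+\eta\Big[1+\frac2s+\xi_j\tau+A\sum_{i\in N_j}|z_i|+A(1-\|z\|_1)\Big].$$

The right-hand sides are positive and independent across $j$. Each has mean at most

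$$1+2\eta+\frac{\Lambda\tau+2+sA(1-\|z\|_1)}k .$$

By (1), their product has mean at most

$$(1+2\eta)^k\exp\left(\frac{\Lambda\tau}{1+2\eta}+2+\frac m2(1-\|z\|_1)\right).$$

For $z$ uniform in $B_1^m$, we have $\mathbb E e^{m(1-\|z\|_1)/2}\le\mathbb E\|z\|_1^{-m/2}=2$.

The blocks $y^\pm$ lie in cubes of radii $1+\eta(1\pm\tau+1/s)$. The product of the $k$th powers of these radii is at most $e^2(1+\eta)^{2k}$. On $W$, when $\tau>0$, both blocks lie in the smaller cube, which improves this bound by a factor $e^{-s\tau}$. Therefore

$$\mathbb E\operatorname{vol}(\mathcal B^\tau)\le2e^4Ve^{\Lambda},\qquad \mathbb E\operatorname{vol}(\mathcal B^\tau\cap W)\le2e^4Ve^{-\Lambda|\tau|/2},$$

where the second inequality uses $s\ge2\Lambda$. Summing over $\mathcal T$ proves the lemma. □

Given the hidden data, define a law $\nu$ as follows.

1. Draw $t$ uniformly from $\mathcal T$ and $z$ uniformly from $B_1^m$. Set $u_i=|z_i|/\|z\|_1$.
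2. Put $a_j=Au(N_j)-1$ and $h_j=2+\xi_jt+a_j\ge0$. Draw the $x_j$ independently and uniformly from $|x_j|\le1+\eta h_j$.
3. Draw $y^-$ uniformly from the cube of radius $1+\eta(1-t)$. Draw $y^+$ uniformly from the shell
$$1+\eta(1+t)-1/k<\|y^+\|_\infty\le1+\eta(1+t).$$

The shells are disjoint, so the sampled point determines $t$. Let $\mathcal G$ be the event

$$\|u\|_2\le\frac2{\sqrt m},\qquad \max_j|a_j|\le1,\qquad \Big|\eta\sum_ja_j\Big|\le1,\qquad \#\{j:|x_j|>1\}\le5s .$$

**Lemma A.2** (An explicit part of the ball). *We have $\mathbb E\,\nu(\mathcal G^c)=o(1)$. On $\mathcal G$, the sampled point lies in $\mathcal B$ and the density of $\nu$ is at most*

$$\frac C{sV}\exp\left(-\frac{\zeta t}{1+2\eta}\right),\qquad \zeta=\eta\sum_j\xi_j. \tag{5}$$

*Proof.* The vector $u$ is uniform on $\Delta_m$. Its representation by normalized exponential variables shows that $\|u\|_2^2\le4/m$ and $\|u\|_\infty\le2\log m/m$ with probability $1-o(1)$.

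Fix such a $u$. The $a_j$ are independent and centered, with variance at most $4A/m=O(k^{-1/2})$. Each is a sum of independent centered terms of size $O(k^{-1/2}\log k)$. Bernstein's inequality and a union bound give $\max_j|a_j|\le1$ with probability $1-o(1)$. Also, $\operatorname{Var}(\eta\sum_ja_j)=o(1)$ by (1).

When all $|a_j|\le1$, we have $h_j\le4$. The events $|x_j|>1$ are then conditionally independent, each with probability at most $4\eta$. Their number exceeds $5s$ with probability $o(1)$. This proves the first claim.

On $\mathcal G$, put $w_j=(|x_j|-1)_+/\eta$. Then $w_j\le h_j$, so (2) holds, and $\sum_jw_j\le20s=A/2$.

We also have $u\in\operatorname{conv}\mathcal V$. Indeed, the fractional parts of $mu$ have an integer sum, so they are a convex combination of $0/1$ vectors with that sum. This expresses $u$ as a convex combination of points of $\Delta_m\c\frac1m\mathbb Z^m$ within Euclidean distance $1/\sqrt m$ of $u$. Consequently,

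$$(w,u)=\sum_j\frac{2w_j}A\Big(\frac A2e_j,u\Big)+\Big(1-\sum_j\frac{2w_j}A\Big)(0,u)$$

is a convex combination of atoms. Thus $(t,w,u)$ witnesses membership in $\mathcal B$.

Each shell occupies at least $1-(1-1/(2k))^k\ge1/3$ of its cube. The density of $\nu$ is therefore at most $3/(2sV\Phi)$, where

$$\Phi=\left(1-\frac{\eta^2t^2}{(1+\eta)^2}\right)^k\prod_{j=1}^k\left(1+\frac{\eta(\xi_jt+a_j)}{1+2\eta}\right).$$

Use $\log(1+a)\ge a-a^2$ for $|a|\le1/2$. On $\mathcal G$, this gives

$$\log\Phi\ge\frac{\zeta t}{1+2\eta}-1-6k\eta^2\ge\frac{\zeta t}{1+2\eta}-2,$$

which proves (5). □

*Proof of Proposition 4.2.* Given $\sigma$, the variable $\zeta$ has mean $\sigma\Lambda$ and variance at most $1/80$. Apply Chebyshev's inequality to $\zeta$, Markov's inequality to the two lemmas, and a Chernoff bound to the sizes $|N_j|$. With probability at least $0.97$, property (d) holds and

$$0\le\sigma\zeta\le2\Lambda,\qquad \nu(\mathcal G)\ge0.99,$$

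$$\operatorname{vol}(\mathcal B)\le CsVe^\Lambda,\qquad \operatorname{vol}(\mathcal B\cap W)\le CsV/\Lambda .$$

Here $C$ is still independent of $\Lambda$. Fix such data.

*Part (a).* The set $\mathcal G\cap\{\sigma t\ge0\}$ has $\nu$-mass at least $0.49$. It lies in $\mathcal B$, and the density on it is at most $C/(sV)$. Hence $\operatorname{vol}(\mathcal B)\ge csV$ and $\pi_{\mathcal B}(W)\le C/\Lambda$. Fix $\Lambda$ large enough that this is at most $0.01$.

*Part (b).* By (5), the law $\rho_0=\nu(\cdot\mid\mathcal G)$ satisfies $\rho_0\le Ce^{3\Lambda}\pi_{\mathcal B}$. Set $M_0=Ce^{3\Lambda}$.

The initialization procedure draws $t,z,y^\pm$ as above. It then proposes each $x_j$ uniformly from $|x_j|\le1+4\eta$. Let $J_0$ contain the indices whose first proposal has absolute value greater than one. Proposals outside $J_0$ are accepted immediately. For $j\in J_0$, the procedure reads $(\xi_j,N_j)$ and accepts the first proposal satisfying $|x_j|\le1+\eta h_j$.

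The set $J_0$ is independent of the hidden data. Its size is binomial with mean at most $4s$, so it exceeds $5s$ with probability $o(1)$. Whenever $t,z$ are such that all $h_j\le4$, the procedure has the same conditional law as $\nu$. Its law is therefore within $0.01$ of $\nu$, and within $0.02$ of $\rho_0$.

*Part (c).* Unconditionality makes both covariance matrices diagonal. Given all other coordinates, a coordinate of $x$ or $y^\pm$ is uniform on $[-a,a]$ for some $a\in[1,3/2]$. Its variance lies in $[1/3,3/4]$.

Under $\nu$, we have $\mathbb P(|z_i|>a)=(1-a)^m$. Thus, for large $m$,

$$\pi_{\mathcal B}(1/m\le|z_i|\le2/m)\ge\frac{\rho_0(1/m\le|z_i|\le2/m)}{M_0}\ge\frac1{5M_0}.$$

This gives $\operatorname{Var}(z_i)\ge c/m^2$ and shows that the marginal density has supremum at least $cm$. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation (Lovász & Vempala, 2007, Lemma 5.5). Hence $\operatorname{Var}(z_i)\le C/m^2$. The corresponding variances under $\pi_{\mathcal B_0}$ are $1/3$ and $2/((m+1)(m+2))$, which proves (c). □

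## B PROOF OF PROPOSITION 4.3

The first lemma limits the hidden information in a basic solution.

**Lemma B.1** (At most one new atom). *A basic feasible solution of $\mathrm{LP}(J)$ uses at most one atom that is either a decoy or a spread atom with index outside $J$. If it uses no spread atom with index outside $J$, it satisfies every wall.*

*Proof.* Consider the contribution of an atom to $w_j-Au(N_j)$. A base atom contributes a nonpositive amount. So does a decoy $(Ae_l,e_i)$: when $l=j$, the condition $i\in N_j$ makes its contribution zero. Only a spread atom of index $j$ can contribute positively. Since $\theta_j+\xi_jt>0$, this proves the second claim.

It also shows that, for each $j\in J$, either $r_j>0$ or a spread atom of index $j$ has positive weight. This accounts for $|J|$ distinct positive variables. At least one of $t_\pm$ is also positive. A basic solution of (4) has at most $|J|+2$ positive variables, leaving at most one more. □

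The next lemma describes what must happen before a wall can be opened. It allows *candidate decoys* $(Ae_j,e_i)$ for which $i\in N_j$ need not hold.

**Lemma B.2** (Opening requires avoiding the decoys). *Consider $\mathrm{LP}(J)$ with all base and spread atoms and any collection of candidate decoys. Suppose that an optimal solution uses a spread atom of index $j\notin J$. There is a set $I\subseteq[m]$ such that:*

*(a) $I$ is determined by the solution, the objective, and the data of the walls in $J$;*

*(b) $|I|\ge m/36$;*

*(c) no available candidate decoy $(Ae_j,e_i)$ has $i\in I$.*

*Proof.* We first show that the columns used by the solution span $\mathbb R^{|J|+2}$. All columns in (4) are rational. If the used columns did not span, some nonzero rational vector $f$ would be orthogonal to them. It would then be orthogonal to the right-hand side $(1,1,(\theta_l)_{l\in J})$.

Rational independence forces every wall coordinate of $f$ to vanish. The solution uses an atom and one of $t_\pm$, so the other two coordinates vanish as well. This is a contradiction.

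Complementary slackness therefore determines the optimal dual solution from the used columns alone. Let $q_0$ be the multiplier of the mass constraint and $q_l$ the multiplier of wall $l$. Define

$$D_i=q_0-b_i-A\sum_{l\in J}q_l\,\mathbf 1\{i\in N_l\}.$$

Dual feasibility for base atoms gives $D_i\ge0$. Because $j\notin J$, dual feasibility for an available candidate decoy $(Ae_j,e_i)$ gives

$$D_i\ge A\lambda_j. \tag{6}$$

For the used spread atom $(\tfrac A2e_j,v)$, complementary slackness gives

$$\sum_iv_iD_i=\tfrac12A\lambda_j. \tag{7}$$

Set $I=\{i:D_i<A\lambda_j\}$. This proves (a), and (6) proves (c). Since $\lambda_j>0$, equation (7) implies $v(I)\ge1/2$. By Cauchy–Schwarz,

$$\tfrac12\le\sqrt{|I|}\,\|v\|_2\le3\sqrt{|I|/m},$$

which proves (b). □

*Proof of Proposition 4.3.* Each repetition of Algorithm 1 enlarges $J$, so the simulation terminates. By Lemma B.1, its final solution belongs to $\mathcal P$. This solution is optimal for a relaxation, so it is optimal over $\mathcal P$. Uniqueness of the maximizer shows that the returned corner is the oracle's answer. Only signs with indices in $J$ appear in (4).

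To bound the number of openings, fix $\xi$ and all randomness of the algorithm and initialization. This also fixes $J_0$. The sets $N_j$ remain independent with their original laws.

Call one execution of step 1 a *round*. Each round either answers a call or opens a wall. At most $T+R$ rounds occur up to the $R$th opening. For each round, record the decoy used by its solution, or a blank if there is none. By Lemma B.1, each record takes one of $km+1$ values. Pad the string of records with blanks to length $T+R$.

Fix any such string. Define a *replay* that runs the same algorithm, but in each round includes only the named candidate decoy along with all base and spread atoms. If the solution uses a spread atom with an unopened index, the replay takes the smallest such index $j$. It computes the set $I$ of Lemma B.2 and then opens wall $j$. The replay stops if the algorithm is undefined on its history.

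The replay reads $N_j$ only when $j\in J_0$ or when it opens wall $j$. At an opening, $I$ is therefore determined before $N_j$ is read. Conditional on the past,

$$\mathbb P(I\cap N_j=\varnothing)\le(1-1/A)^{m/36}\le e^{-m/(36A)}.$$

The probability that the replay makes $R$ openings, each with $I\cap N_j=\varnothing$, is at most $e^{-Rm/(36A)}$.

Now suppose that the true run makes $R$ openings. Up to that point, it coincides with the replay of its own string. Indeed, deleting unused columns preserves the first optimal basic solution. The sets $I$ also coincide, by Lemma B.2(a). In the true run all actual decoys are available, so Lemma B.2(c) gives $I\cap N_j=\varnothing$ at every opening.

A union bound over the $(km+1)^{T+R}$ strings completes the proof. □

## C PROOF OF THEOREM 4.1

Part (i) follows from the construction and Proposition 4.2(c). For part (ii), set

$$R=\left\lfloor\frac{s^2}{300\Lambda^2}\right\rfloor,$$

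and suppose that an accurate algorithm has

$$20Q\le\frac{Rm}{10^4\,s\log d}. \tag{8}$$

We construct a test for $\sigma$. Generate the initialization of Proposition 4.2, run the sampler with Algorithm 1, and return $\widehat\sigma$ of its output. Stop with an arbitrary guess if the sampler is undefined, attempts more than $20Q$ calls, or requires more than $2R$ signs to be read in total.

*The sign budget is rarely reached.* For large $s$, we have $|J_0|\le5s\le R$ with probability $1-o(1)$. By Proposition 4.3 and (8), the probability of $R$ further openings is at most

$$\exp\left(\frac{Rm}{5000s}+2R\log d-\frac{Rm}{1440s}\right)=o(1).$$

Here we used $km+1\le d^2$ and $m/s\ge\sqrt{80k}$.

*The test succeeds with probability greater than $0.6$.* Fix regular data and start the sampler from the warm law of Proposition 4.2(b). Its output gives the correct guess with probability at least $0.99-0.25$. Truncating at $20Q$ calls loses at most $0.05$, by Markov's inequality. Replacing the warm law by the simulated initialization loses at most $0.02$. Averaging over the data and imposing the sign budget gives success probability at least

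$$0.97\,(0.99-0.25-0.05-0.02)-o(1)>0.6 .$$

*No test with this sign budget can do so.* Condition on all sets $N_j$ and all auxiliary randomness. These are independent of $(\sigma,\xi)$. The test is now a decision tree that reads at most $2R$ signs.

Each newly read sign has mean $+\Lambda/s$ or $-\Lambda/s$, according to $\sigma$. The Kullback–Leibler divergence between these two laws is

$$\frac\Lambda s\log\frac{1+\Lambda/s}{1-\Lambda/s}\le\frac{3\Lambda^2}{s^2}.$$

By the chain rule, the divergence between the two transcript laws is at most $6R\Lambda^2/s^2\le1/50$. Pinsker's inequality bounds their total variation distance by $0.1$. The success probability is therefore at most $0.55$.

This contradiction shows that (8) fails. Since $R\ge cs^2$, $s\ge c\sqrt{\delta d}$ and $m\ge d/4$,

$$Q\ge c\,\frac{sm}{\log d}\ge c\,\frac{\sqrt\delta\,d^{3/2}}{\log d}.\qquad\square$$

## D THE DUAL ORACLE AND SOFT PRIORS

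*Proof of Proposition 4.1.* Fix $j$. Any witness in (3) satisfies

$$\eta\xi_jt\le1+\eta-y_1^{-\xi_j},\qquad u(N_j)\le1-\sum_{i\notin N_j}z_i .$$

Combining these with wall $j$ gives an inequality valid on $\mathcal B$:

$$\ell_j(x,y^+,y^-,z):=x_j+y_1^{-\xi_j}+\eta A\sum_{i\notin N_j}z_i\ \le\ \beta_j:=2+\eta(1+\theta_j+A).$$

Let $p_j$ have coordinates

$$x_j=1+\eta(\theta_j+1+A/2),\qquad y_1^+=y_1^-=1+\eta/2,\qquad z_i=\frac1{2m}\quad(i\in[m]),$$

with all remaining coordinates zero. This point does not depend on the hidden data. Regularity gives

$$|\ell_j(p_j)-\beta_j|=\frac\eta2\left|1-\frac{A|N_j|}m\right|\le\frac\eta{20}.$$

Thus $p_j'=\beta_jp_j/\ell_j(p_j)$ rescales $p_j$ by a factor within $\eta/40$ of one.

We claim that every point sufficiently close to $p_j'$ with $\ell_j\le\beta_j$ belongs to $\mathcal B$. Given such a point, choose $t$ so that $y_1^{-\xi_j}=1+\eta(1-\xi_jt)$. Then $\xi_jt\in(0.4,0.6)$, and both constraints on $y^\pm$ in (3) hold.

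Choose $i\in N_j$, and set

$$u=z+(1-\|z\|_1)e_i,\qquad w=\big(\theta_j+\xi_jt+Au(N_j)\big)e_j .$$

Give weight $1-\|z\|_1$ to the decoy $(Ae_j,e_i)$. The remaining part of $w_j$ is $\theta_j+\xi_jt+Az(N_j)$, which lies between $0$ and $3\le\|z\|_1A/2$. Since $z/\|z\|_1\in\operatorname{conv}\mathcal V$, base and spread atoms supply the remaining part of $(w,u)$. All walls hold, and $\ell_j\le\beta_j$ gives $x_j\le1+\eta w_j$. This proves the claim.

Near $p_j'$, the ball therefore coincides with the halfspace $\{\ell_j\le\beta_j\}$. Its norm is differentiable at $p_j$, with gradient $\ell_j/\beta_j$. The coefficients reveal $N_j$ and $\xi_j$. Querying $p_1,\dots,p_k$ determines $\mathcal B$. □

*Proof of Corollary 4.1.* The ball $\mathcal B$ contains the Euclidean ball of radius $d^{-1/2}$. Hence

$$\operatorname{vol}\{p:\operatorname{dist}(p,\mathcal B)\le a\}\le e^{d^{3/2}a}\operatorname{vol}(\mathcal B).$$

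Integrating over distance levels shows that the unnormalized mass of $\pi_{\mathcal B,h,\gamma}$ outside $\mathcal B$ is at most

$$\operatorname{vol}(\mathcal B)\int_0^\infty\big(e^{d^{3/2}\sqrt\gamma\,a}-1\big)\,a\,e^{-a^2/2}\,\mathrm da=O(d^{-1/2})\operatorname{vol}(\mathcal B).$$

Inside $\mathcal B$, we have $\|p\|_2^2\le3d$, so the unnormalized density is $1-O(1/d)$.

For large $d$, the law $\pi_{\mathcal B,h,\gamma}$ is therefore within total variation distance $1/20$ of $\pi_{\mathcal B}$, and $\pi_{\mathcal B}\le2\pi_{\mathcal B,h,\gamma}$. A sampler with the corollary's accuracy and warmness guarantees thus satisfies the hypotheses of Theorem 4.1(ii). □
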